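# INTERIOR POINT METHODS FOR DISCRETE APPROXIMATION: POLYNOMIALS AND HAAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-following method is shown to compute best weighted Chebyshev and $\ell_1$ approximations to $N$ data, by polynomials in one variable of degree less than $p$, in $O(N^{2.5}p^{6.1}\log N)$ iterations of exact arithmetic. The bound is independent of the abscissae, weights and data. The Haar condition alone gives no such bound. For any fixed wide neighbourhood of the central path, there are Chebyshev problems for Haar systems on which every method that stays in the neighbourhood takes $N^{\Omega(\log N)}$ straight steps.

## 1. Introduction

This paper is concerned with the number of iterations that an interior point method needs on the linear programs of discrete approximation. Osborne [12] asked whether such methods ought to replace active set methods on the dense problems, with far more constraints than unknowns, that arise in approximation and data analysis. His evidence came from random linear programs. The matrices of approximation theory can be arbitrarily ill conditioned, but they are highly structured, and it is natural to ask whether the structure alone limits the work. Two answers are obtained.

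(i) For polynomials in one variable it does. The method of Allamigeon, Dadush, Loho, Natura and Végh [2] solves weighted Chebyshev and $\ell_1$ problems with $n$ constraints and $p$ coefficients exactly in $O(n^{2.5}p^{6.1}\log n)$ iterations. Given a well centred start, the same holds for polynomial quantile regression, and for any linear objective with bounds on the values of a polynomial as constraints (Theorem 4.1).

(ii) For Haar systems it does not. Methods whose steps stay in a given wide neighbourhood can be forced to take $n^{(1/4-o(1))\log_2 n}$ steps on a Chebyshev problem. For fixed $p=2^{k+2}-2$ they can be forced to take $\Omega(n^k)$ steps (Theorem 5.1).

For general linear programs path following can need exponentially many steps [1], [3], and Kaul and Végh [11] have extended this to Markov decision processes. The strongly polynomial algorithm announced in [15] therefore does not settle the question considered here. The upper bounds of Vavasis and Ye [14], and their scale invariant form [6], involve a condition number of the matrix. This is unbounded on Vandermonde matrices of a fixed size, since scaling cannot alter the cross-ratios of the abscissae. The closest earlier result is that of Dadush, Koh, Natura, Olver and Végh [7], [8], who obtained a bound independent of all the data when each inequality involves at most two variables. Result (i) gives a bound of this kind for a dense class.

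Section 2 reduces both questions to the shape of certain concave functions. The main step is a counting argument on trees in Section 3, which is applied to polynomials in Section 4. The examples are constructed in Section 5. In summary, the Haar condition, which suffices for the classical theory of best approximation, does not control the central path, while the factorisation of polynomials does. These are worst case statements, and no claim is made about practical speed or about the affine scaling iteration of [12].

## 2. Profiles of the residuals

The problems have the form

$$\min\ \mathbf c^T\mathbf x\quad\text{subject to}\quad \mathbf r=\mathbf A\mathbf x-\mathbf b\ge \mathbf 0, \tag{2.1}$$

where $\mathbf A$ has $n$ rows and full column rank. A *multiplier vector* is a $\mathbf u\ge\mathbf 0$ with $\mathbf A^T\mathbf u=\mathbf c$. It is assumed that some $\mathbf x$ gives $\mathbf r>\mathbf 0$ and that some multiplier vector is strictly positive. The level sets are then bounded. Let $\mathbf x^*,\mathbf r^*,\mathbf u^*$ be optimal. The *profile* of the $i$th residual is

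$$\rho_i(g)=\max\{r_i:\ \mathbf r\ge\mathbf 0,\ \mathbf c^T\mathbf x\le \mathbf c^T\mathbf x^*+g\},\qquad g\ge0 .$$

It is continuous, concave and piecewise linear.

For $0<\eta\le1$, let $S_\eta(\rho)$ be the least number of intervals into which $(0,\infty)$ can be divided so that on each of them some affine function lies between $\eta\rho$ and $\rho$. For a profile these affine functions can be made to join continuously: use the chords of $\rho$ and, on the last interval, a ray with its final slope. Thus $S_\eta(\rho_i)$ is the *straight line complexity* of [2]. The following result is quoted.

**THEOREM 2.1** ([2, Theorem 1.4]; see also [8, Theorem 1.6]). *Let a strictly feasible pair $\mathbf r,\mathbf u$ be given with*

$$\sum_{i=1}^n\left(\frac{r_iu_i}{\mu}-1\right)^2\le\frac1{36},\qquad \mu=\frac{\mathbf r^T\mathbf u}{n}. \tag{2.2}$$

*From this pair the subspace layered least squares interior point method finds exact primal and dual solutions in*

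$$O\Big(\sqrt n\,\log(n/\eta)\sum_{i=1}^nS_\eta(\rho_i)\Big)$$

*iterations, for every $\eta\in(0,1]$. Each iteration takes a number of arithmetic operations polynomial in $n$.*

Two standard observations are needed (compare [2], [7]).

**LEMMA 2.1.** *The feasible points with $u_j^*r_j\le g$ for all $j$ form a bounded set. The maximum $\bar\rho_i(g)$ of $r_i$ on this set satisfies $\bar\rho_i/n\le\rho_i\le\bar\rho_i$.*

PROOF. As $\mathbf c^T(\mathbf x-\mathbf x^*)=\mathbf u^{*T}\mathbf r$, the set lies between the level sets for $g$ and $ng$. Concavity gives $\rho_i(ng)\le n\rho_i(g)$. ∎

For $0<\kappa<1$, a feasible $\mathbf x$ is in the *wide neighbourhood* $\mathcal N(\kappa)$ if some multiplier vector satisfies $r_iu_i\ge\kappa\,\mathbf r^T\mathbf u/n$ for all $i$.

**LEMMA 2.2.** *If $\mathbf x\in\mathcal N(\kappa)$ and $g=\mathbf c^T(\mathbf x-\mathbf x^*)>0$, then $(\kappa/n)\rho_i(g)\le r_i\le\rho_i(g)$.*

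PROOF. Here $\mathbf r^T\mathbf u\ge g>0$, so $\mathbf u>\mathbf 0$. Any $\mathbf r'$ in the level set satisfies $u_ir_i'\le\mathbf u^T\mathbf r'\le\mathbf u^T\mathbf r\le n r_iu_i/\kappa$. ∎

## 3. A recursion on trees

A *staircase* is a continuous function of $s\in\mathbb R$ with finitely many affine pieces, each of slope 0 or 1. A *line* is a staircase with one piece. Staircases are closed under maxima, minima and the addition of constants. The difference between a staircase and a line is monotone, so the set on which they agree is an interval. Single points count as intervals.

Consider a rooted tree in which each internal vertex $v$ has a left child $v'$, a right child $v''$ and a length $\ell_v>0$. Each leaf $j$ carries two functions $\beta_j^+,\beta_j^-$. Each of these is identically $+\infty$, identically $-\infty$, or a staircase with at most two pieces. The leaf is *live* if at least one of them is finite.

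A *state* is a triple $\xi=(m,\sigma,\tau)$ consisting of an integer *count* $m\ge0$, a left sign $\sigma$ and a right sign $\tau$, with $\sigma=(-1)^m\tau$. In the application, $m$ is the number of zeros of a polynomial in a cluster of abscissae, and $\sigma,\tau$ are its signs on the two sides. At a leaf put

$$M_j(0,\sigma,\sigma)=\beta_j^\sigma,\qquad M_j(m,\sigma,\tau)=+\infty\quad(m\ge1), \tag{3.1}$$

and at an internal vertex put

$$M_v(m,\sigma,\tau)=m\ell_v+\max_{0\le a\le m}\min\{M_{v'}(a,\sigma,\omega_a),\ M_{v''}(m-a,\omega_a,\tau)\}, \tag{3.2}$$

where $\omega_a=(-1)^a\sigma$. Each $M_v(\xi)$ is a staircase or is identically $\pm\infty$. It is $+\infty$ once $m$ reaches the number of leaves below $v$. Write $\xi\pm2$ for $(m\pm2,\sigma,\tau)$, and read $M_v$ as $-\infty$ for negative counts.

Recursions in max and min can double the number of pieces at every level, as they do in [1]. This one cannot do so on a deep tree.

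**THEOREM 3.1.** *Let $\alpha=1+\log_2 17<5.09$. If the tree has $k$ live leaves, then each finite function $M_v(\xi)$ at the root has at most $153k^\alpha$ pieces.*

The proof needs three lemmas. For the first, set $\ell_j=1$ at the leaves.

**LEMMA 3.1.** *If the states $\xi,\tilde\xi$ have counts $m<\tilde m$, then, whatever their signs,*

$$M_v(\xi)-m\ell_v\le M_v(\tilde\xi)-\tilde m\ell_v.$$

*In particular $M_v(\xi)\le M_v(\tilde\xi)$, strictly if either is finite.*

PROOF. This is clear at a leaf. Elsewhere it suffices to take $\tilde m=m+1$, so that the states differ in exactly one sign. In each term of (3.2) give the extra unit to the child on that side. The middle sign is unchanged, and induction applies. ∎

Let $y_{\rm root}$ be the function whose pieces are to be counted. Working downwards, define

$$y_{v'}=y_{v''}=\max_{\xi=(m,\sigma,\tau)}\big\{\min(y_v,M_v(\xi))-m\ell_v\big\}. \tag{3.3}$$

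As $M_v(\xi)=+\infty$ for large $m$, the maximum is finite and only finitely many terms matter. Hence every $y_v$ is a staircase. Say that $v$ has a *contact* with $\xi$ at $s$ if $y_v=M_v(\xi)$ there.

**LEMMA 3.2.** *Let $v$ have children $H$ and $X$, in either order, and a contact at $s$ with a state $\xi$ of count $m$. Evaluate all functions at $s$. Then $y=y_H=y_X$ equals $y_v-m\ell_v$.*

*Let $\zeta_a$ be the state of $H$ with count $a$ whose sign on the side away from $X$ is that of $\xi$. Take the least $a$ with $M_H(\zeta_a)\ge y$. Then $a\le m$, and the state $\xi'$ of $X$ paired with $\zeta_a$ in (3.2) satisfies one of the following:*

(a) $M_H(\zeta_a)>y$ *and* $y=M_X(\xi')$;

(b) $M_H(\zeta_a)=y$ *and* $M_X(\xi'-2)<y\le M_X(\xi')$.

PROOF. The term $\xi$ in (3.3) equals $y_v-m\ell_v$. Terms of count at least $m$ are plainly no larger, and Lemma 3.1 shows the same for the others. Thus $y=y_v-m\ell_v$ is the value of the maximum in (3.2).

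That maximum is attained at an index which is at least $a$. Therefore $a\le m$ and, by Lemma 3.1, $M_X(\xi')\ge y$. No term of the maximum exceeds $y$, and this gives (a) when $M_H(\zeta_a)>y$.

If $M_H(\zeta_a)=y$, then $M_H(\zeta_{a+1})>y$. The value of $M_X$ paired with $\zeta_{a+1}$, if there is one, is then at most $y$. Its count is $m-a-1$, so Lemma 3.1 gives $M_X(\xi'-2)<y$. ∎

Call an interval $J$ *steady* for $v$ if the following two conditions hold. For every $\xi$, the sign ($+$, $0$ or $-$) of $y_v-M_v(\xi)$ is constant on $J$. If one of these signs is $0$, then $y_v$ agrees with a line on $J$.

The point of the next lemma is that its constant does not depend on the length of the path.

**LEMMA 3.3.** *Let $v_0,\dots,v_h$ be a path descending to a leaf, and let $H_i$ be the child of $v_i$ that is not on the path. If $J$ is steady for $H_0,\dots,H_{h-1}$ and for $v_h$, then $J$ can be divided into at most 17 intervals that are steady for $v_0$.*

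PROOF. Suppose that $v_i$ has a contact with $(m,\sigma,\tau)$ at $s\in J$. Apply Lemma 3.2 down the path for as long as case (a) occurs. By steadiness, the successive numbers $a$ and the cases that occur depend only on $i,\sigma,\tau$, and not on $m$ or $s$.

The descent ends at a vertex $X$ of the path. Either $X$ is the leaf and has a contact, or case (b) has occurred and the sibling of $X$ has a contact. In both events $y_X$ agrees with a line on $J$, and

$$y_{v_i}(s)=y_X(s)+mL+C, \tag{3.4}$$

where $X,L,C$ depend only on $i,\sigma,\tau$. In the first event the count at the leaf is zero, so only one value of $m$ is possible. In the second, $L$ is a nonempty sum of lengths, so $L>0$, and

$$M_X(\xi_m-2)<y_X\le M_X(\xi_m)\quad\text{at }s. \tag{3.5}$$

Here the state $\xi_m$ has fixed signs, and its count is $m$ minus a fixed integer.

*Step 1. If $y_{v_i}$ agrees with a line on $J$, then for given signs at most one count gives a contact of $v_i$ in $J$.*

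Suppose that $m$ gives a contact at $s$ and $\tilde m\ge m+2$ gives one at $\tilde s$. By (3.4), $y_{v_i}-y_X$ is larger at $\tilde s$ than at $s$. Both functions agree with lines on $J$. So either $s<\tilde s$ and $y_X$ has slope 0, or $\tilde s<s$ and $y_X$ has slope 1. In either case $y_X-M$ is no larger at $\tilde s$ than at $s$, for every staircase $M$. But (3.5) gives

$$y_X\le M_X(\xi_m)\ \text{ at }s,\qquad y_X>M_X(\xi_{\tilde m}-2)\ge M_X(\xi_m)\ \text{ at }\tilde s.$$

These inequalities show that $M_X(\xi_m)$ is finite, and they contradict the preceding statement.

*Step 2. For given signs at most two counts give a contact of $v_0$ in $J$.*

Otherwise there are contacts with $m$ at $s$ and with $\tilde m\ge m+4$ at $\tilde s$. By (3.5), both $M_X(\xi_m)$ and $M_X(\xi_m+2)$ are at least $y_X$ at $s$ and less than $y_X$ at $\tilde s$. By continuity $X$ has contacts in $J$ with both states. Since $y_X$ agrees with a line on $J$, this contradicts Step 1 applied to $X$.

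*Step 3.* There are four pairs of signs, so $v_0$ has contacts in $J$ with at most eight states. For one such state $\xi$, (3.4) supplies a line with which both $y_{v_0}$ and $M_{v_0}(\xi)$ agree at every contact. The contact set is therefore the intersection of $J$ with the two intervals on which these functions agree with that line, and is itself an interval.

The eight intervals cut $J$ into at most 17 parts, each contained in or disjoint from every contact set. By continuity these parts are steady for $v_0$. ∎

PROOF OF THEOREM 3.1. Let $k_v$ be the number of live leaves below $v$, and $K_v$ the least number of steady intervals for $v$ that partition $\mathbb R$. If $k_v=0$, then every $M_v(\xi)$ is infinite and $K_v=1$. At a leaf $K_v\le9$, since the contacts with each of at most four pieces form an interval.

For an internal $v$ with $k_v\ge1$, descend always to a child with the larger number of live leaves. This is the heavy path device of Sleator and Tarjan [13]. Let $\mathcal H$ consist of the final leaf and those $H_i$ that have live leaves. The common refinement of their partitions has at most $\sum_{H\in\mathcal H}K_H$ intervals, so Lemma 3.3 gives

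$$K_v\le17\sum_{H\in\mathcal H}K_H .$$

If $k_v=1$ this is at most 153. If $k_v\ge2$, then $k_H\le k_v/2$ for each $H\in\mathcal H$, and $\sum k_H=k_v$. By induction,

$$K_v\le17\cdot153\,(k_v/2)^{\alpha-1}k_v=153k_v^\alpha .$$

The root has a contact at every $s$, so $y_{\rm root}$ is affine on each of its steady intervals. ∎

## 4. Development of the bound for polynomials

In this section $P$ ranges over the real polynomials of degree at most $d=p-1$. The first lemma replaces distances between abscissae by distances in a tree. That $\log|P|$ then has integer slopes, which count zeros, is familiar from non-archimedean potential theory [4]. The signs are the additional feature here.

**LEMMA 4.1.** *Let $t_1,\dots,t_N$ be distinct, and let each of $l_j(g),h_j(g)$ have the form $\min(a,bg)$ with $a,b\in[0,\infty]$. Suppose that, apart from at most $k$ values of $j$, each of these functions is identically $0$ or $\infty$, where $k\ge1$. Put*

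$$\phi(g)=\sup\{P(t_1):\ -l_j(g)\le P(t_j)\le h_j(g),\ j=1,\dots,N\}.$$

*If $\phi$ is finite for some $g>0$, then it is finite for all $g>0$, and $S_\eta(\phi)=O(k^\alpha)$ for $\eta=(2N)^{-d}$.*

PROOF. Scaling $P$ towards zero preserves the constraints. Hence $\phi=\min(h_1,\lambda)$, where $\lambda$ is the supremum with the constraint $j=1$ omitted. The case $N=1$ is trivial.

Put $Q(x)=x^dP(t_1+1/x)$ and $x_j=1/(t_j-t_1)$ for $j\ge2$. Then $P(t_1)$ is the coefficient of $x^d$ in $Q$. The constraints become $-B_j^-(g)\le Q(x_j)\le B_j^+(g)$, with bounds of the same kind.

Take a feasible $Q$ in which this coefficient is positive. Move each real zero to a nearest $x_j$, and each conjugate pair of zeros to a double zero at a nearest $x_j$. The distance from a zero to any $x_i$ at most doubles, and no real zero passes an $x_i$. So the new polynomial, multiplied by $2^{-d}$, takes a value between $0$ and $Q(x_i)$ at each $x_i$, and is feasible. It follows that $\lambda_0\le\lambda\le2^d\lambda_0$, where

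$$\lambda_0(g)=\max_{\sum m_i=d}\ \ \min_{j:\,m_j=0}\ \frac{B_j^{\sigma_j}(g)}{\prod_{i\ne j}|x_j-x_i|^{m_i}} . \tag{4.1}$$

Here the $m_i$ are nonnegative integers, $\sigma_j$ is the sign of $\prod_{i\ne j}(x_j-x_i)^{m_i}$, and an empty minimum is $+\infty$.

Form a tree by splitting the ordered set of the $x_j$ at a largest gap, and repeating in each part. Let $\delta_v$ be the diameter of the part $v$, and $\delta_{ij}$ the diameter of the smallest part containing $x_i$ and $x_j$. Then

$$\delta_{ij}/N\le|x_i-x_j|\le\delta_{ij}.$$

Replacing $|x_j-x_i|$ by $\delta_{ij}$ in (4.1) thus gives a function $\lambda_1$ with $\lambda_1\le\lambda\le(2N)^d\lambda_1$.

At an internal vertex put $\ell_v=\log(\delta_{{\rm parent}(v)}/\delta_v)>0$, using any $\delta_0>\delta_{\rm root}$ for the parent of the root. Let $m(v)$ be the sum of the $m_i$ in $v$. If $m_j=0$, then

$$\sum_{i\ne j}m_i\log(\delta_0/\delta_{ij})=\sum_{\text{internal }v\ni x_j}m(v)\,\ell_v .$$

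Set $\beta_j^\pm(s)=\log B_j^\pm(e^s)$. Expanding (3.1) and (3.2) now shows that

$$\log\lambda_1(e^s)=M_{\rm root}(d,(-1)^d,+)(s)-d\log\delta_0 .$$

By Theorem 3.1, $\lambda_1$ is identically $0$ or $\infty$, or has $O(k^\alpha)$ pieces, each constant or proportional to $g$. The function $\min(h_1,\lambda_1)$ is the required approximation. ∎

The next step shows that only $2p$ leaves need be live at any one time. This gives the linear dependence on the number of constraints.

**LEMMA 4.2.** *Let $f_j(P)=w_jP(t_j)$ with $w_j\ne0$, and let $a_j,b_j\ge0$, for $j=1,\dots,n$. The $t_j$ may repeat. Suppose that the sets*

$$\Omega(g)=\{P:\ f_j(P)+a_j+b_jg\ge0,\ j=1,\dots,n\}$$

*are bounded, and let $\psi_i(g)$ be the maximum of $f_i(P)+a_i+b_ig$ on $\Omega(g)$. Then $S_\eta(\psi_i)=O(np^\alpha)$ for $\eta=(2n)^{-p-2}$.*

PROOF. Put $\gamma_j(g)=\max(a_j,b_jg)$ and $I(g)=\{j:\psi_j(g)\le4n\gamma_j(g)\}$. The function $\psi_j$ is nondecreasing, and $\psi_j(g)/g$ is nonincreasing. Membership of $j$ in $I$ therefore changes at most once on each piece of $\gamma_j$. So $(0,\infty)$ splits into at most $3n+1$ intervals on which $I$ is fixed and every $\gamma_j$ is constant or proportional to $g$. Work in one of these.

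If $i\in I$, then $\gamma_i\le\psi_i\le4n\gamma_i$ and one piece suffices. Let $i\notin I$, and put

$$\Omega'=\{P:\ f_j\ge0\ (j\notin I),\ \ |f_j|\le\gamma_j\ (j\in I)\}\subseteq\Omega .$$

Let $\bar P$ be the mean of $n$ polynomials attaining $\psi_1,\dots,\psi_n$. For $j\notin I$,

$$f_j(\bar P)\ge\psi_j/n-2\gamma_j\ge\psi_j/(2n),$$

while $|f_j(\bar P)|\le4n\gamma_j$ for $j\in I$. Hence $\bar P/(4n)\in\Omega'$, and

$$\psi_i/(8n^2)\le\max_{\Omega'}f_i\le\psi_i .$$

Consider the functionals $f_j/a_j$ for which $j\in I$ and $\gamma_j$ is a positive constant. Choose from them a basis of their span with largest absolute determinant. By Cramer's rule the others are combinations of these, with coefficients in $[-1,1]$. Do the same for the $f_j/b_j$ for which $j\in I$ and $\gamma_j$ is a positive multiple of $g$. Discard the unchosen constraints of these two families. The resulting set $\Omega''$ satisfies $\Omega'\subseteq\Omega''\subseteq p\,\Omega'$.

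At most $2p$ abscissae now carry bounds other than $0$ and $\infty$. Lemma 4.1, applied to $P$ or $-P$, approximates $\max_{\Omega''}f_i$ with $O(p^\alpha)$ pieces. After division by $p$, this approximation lies between $\psi_i/(8n^2p(2n)^d)$ and $\psi_i$. Boundedness implies $p\le n$, which gives the stated $\eta$. ∎

Three classes of problems of the form (2.1) are covered. In the last two there are $N=n/2$ observations, with weighted errors $e_j=w_j(P(t_j)-b_j)$ and $w_j>0$.

**(P)** Minimise any linear function of $P$ subject to $w_jP(t_j)\ge b_j$, $j=1,\dots,n$, where the $w_j\ne0$ have either sign.

**(C)** Minimise $z$ subject to $z\pm e_j\ge0$.

**(L)** Minimise any linear function of $P,z_1,\dots,z_N$ subject to $z_j\pm e_j\ge0$.

Class (P) contains one-sided $\ell_1$ approximation and the duals of discrete power moment problems. Class (C) is Chebyshev approximation. Class (L) contains $\ell_1$ approximation and quantile regression.

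**THEOREM 4.1.** *Let a problem of class* (P), (C) *or* (L) *satisfy the assumptions of Section 2. Then for every $i$,*

$$S_\eta(\rho_i)=O(np^\alpha),\qquad \eta=(4n)^{-p-3}.$$

*From any start satisfying (2.2), the method of Theorem 2.1 solves the problem exactly in*

$$O(n^{2.5}p^{6.1}\log n)$$

*iterations. The implied constants are absolute.*

PROOF. Lemma 4.2 is applied to the difference $D=P-P^*$ from an optimal polynomial.

In (C), each residual is maximised with $z=z^*+g$. The constraints then read $\pm w_jD(t_j)+r_j^{\pm*}+g\ge0$, and the profiles are exactly the functions $\psi_i$.

In (P), the set in Lemma 2.1 is given by $w_jD(t_j)+r_j^*\ge0$ for all $j$, together with $-w_jD(t_j)+g/u_j^*\ge0$ whenever $u_j^*>0$. Complementarity has been used in the second group. So $\bar\rho_i$ is one of the functions $\psi_i$ for a system of at most $2n$ constraints.

In (L), write $r_j^\pm=z_j\pm e_j$, with optimal multipliers $u_j^\pm$, and read $g/0$ as $\infty$. A polynomial extends to a point of the set in Lemma 2.1 precisely when

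$$2e_j+g/u_j^-\ge0,\qquad -2e_j+g/u_j^+\ge0,\qquad j=1,\dots,N. \tag{4.2}$$

Complementarity gives $e_j^*\ge0$ if $u_j^->0$, and $e_j^*\le0$ if $u_j^+>0$. Hence the nontrivial conditions in (4.2) have the form required by Lemma 4.2. For a given polynomial, the largest admissible $r_j^+$ is

$$\min(g/u_j^+,\ 2e_j+g/u_j^-).$$

Its maximum over the set is thus $g/u_j^+$, or one of the $\psi_i$, or the minimum of the two. Taking a minimum with an affine function at most doubles the number of pieces. The residual $r_j^-$ is treated in the same way.

The first assertion now follows from Lemmas 2.1 and 4.2. The second follows from Theorem 2.1, as $\log(n/\eta)=O(p\log n)$. ∎

**COROLLARY 4.1.** *For weighted Chebyshev and $\ell_1$ approximation with at least $p$ distinct abscissae, the iteration bound holds from an explicit start, with no further assumption.*

PROOF. The matrix has full column rank. Take $P=0$ and $Z=1+9\sum_jw_j|b_j|$. In (C) take $z=Z$ and $u_i=1/n$. In (L), with objective $\sum z_j$, take $z_j=Z$ and $u_i=1/2$. Both pairs are strictly feasible, and the left side of (2.2) is $2\sum_j(w_jb_j/Z)^2\le2/81<1/36$. ∎

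REMARK 4.1. A prescribed denominator that does not vanish at the abscissae can be absorbed in the weights and data. Rational functions with a fixed denominator are therefore covered. So are trigonometric polynomials, by a rotation and the substitution $t=\tan(\theta/2)$.

REMARK 4.2. The factor $n$ in the bound on $S_\eta$ cannot be improved in class (P). Any problem in two variables with nonzero rows belongs to this class after a linear change of variables. Minimise $x_1$ subject to $x_1,x_2\ge0$ and $x_2\le\Lambda^i+\Lambda^{-i}x_1$ for $1\le i\le n-2$. The profile of $x_2$ equals $2\Lambda^i$ at $g_i=\Lambda^{2i}$. Its chord over $[g_i,g_{i+2}]$ is at most $4\Lambda^i$ at $g_{i+1}$. If $\Lambda>2/\eta$, no single piece can cover this interval.

## 5. Examples satisfying the Haar condition

Continuous functions $\varphi_1,\dots,\varphi_p$ form a *Haar system* if no nontrivial linear combination of them has $p$ distinct zeros. The Chebyshev problem on the points $1,\dots,N$ is

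$$\min z\quad\text{subject to}\quad z\pm\Big(\sum_{l=1}^p x_l\varphi_l(j)-b_j\Big)\ge0,\qquad j=1,\dots,N, \tag{5.1}$$

and it has $n=2N$ constraints.

**THEOREM 5.1.** *Let $k\ge1$ and $m\ge2$ be integers, and let $0<\kappa<1$. There is a problem (5.1) with*

$$p=2^{k+2}-2,\qquad N\le2^{k+1}(m+4),\qquad b_j\in\{0,\pm1\},$$

*for a Haar system of analytic functions on $\mathbb R$, which has the following property. Every polygonal path in $\mathcal N(\kappa)$ from a point with $z\ge2$ to a point with $z\le1$ has at least $(2m-1)^k$ segments.*

The optimal value is at most 1, as is seen by taking $\mathbf x=\mathbf 0$. For fixed $k$ the bound is $\Omega(N^k)$. For $m=2^k$ it is at least $2^{k^2}$, which is $N^{(1/4-o(1))\log_2N}$.

Oscillating logarithmic profiles are taken from [1] and [11]. The use of separate copies at each level follows the pattern of Carstensen's examples for parametric shortest paths [5]. What has to be arranged here is the Haar condition.

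PROOF. *The oscillation.* Put $q=2m-1$. For $h\ge0$ consider the points $q^{-h}(2i/q-1)$, $i=0,\dots,q$. Let $E_h$ and $O_h$ be the sets of those with $i$ even and odd respectively. Each has $m$ elements. Define

$$G(S;U,V)=\min_{a\in S}\max(U-a/2,\ V+a/2)=\tfrac12(U+V)+\tfrac12\operatorname{dist}(U-V,S).$$

Starting from $U_0(s)=s$ and $V_0(s)=0$, put

$$U_{h+1}=G(E_h;U_h,V_h),\qquad V_{h+1}=G(O_h;U_h,V_h).$$

The difference $U_{h+1}-V_{h+1}$ equals $-q^{-h-1}$ when $U_h-V_h\in E_h$, and $+q^{-h-1}$ when $U_h-V_h\in O_h$. Each passage of $U_h-V_h$ between $\pm q^{-h}$ therefore produces $q$ passages at the next level. By induction there are $q^k+1$ points $s_0<s_1<\cdots$ in $[-1,1]$ at which $U_k-V_k$ is alternately $-q^{-k}$ and $+q^{-k}$.

*The matrix.* Fix $\Lambda>1$. Lists $\mathcal U_h,\mathcal V_h$ of linear forms are built recursively, each beginning and ending with a variable called its output. The lists $\mathcal U_0$ and $\mathcal V_0$ each consist of one variable written twice.

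To build $\mathcal U_{h+1}$, take copies of $\mathcal U_h$ and $\mathcal V_h$ in disjoint variables, with outputs $y'$ and $y''$. Take a new variable $y$, and put

$$\mathcal U_{h+1}=\big(y,\ \mathcal U_h,\ (f_a)_{a\in E_h},\ \mathcal V_h,\ y\big),\qquad f_a=\Lambda^{-a/2}y'+\Lambda^{a/2}y''-y,$$

with $a$ in increasing order. Build $\mathcal V_{h+1}$ in the same way from fresh copies, using $O_h$. Finally write $\mathcal U_k$ and $\mathcal V_k$ one after the other, in disjoint variables. This gives $N\le2^{k+1}(m+4)$ forms in $p=2^{k+2}-2$ variables.

The values of these forms have at most $p-1$ changes of sign. To check this, perturb the variables so that no form vanishes. The sequence $(y',(f_a),y'')$ records signs of the quadratic $y'-y\theta+y''\theta^2$ along $[0,\infty]$, so it has at most two changes. If $(y'',y,y')$ has two changes, then all the $f_a$ have the sign of $y'$. The closed sequence $(y,y',(f_a),y'',y)$ has an even number of changes, and so has at most two. By induction $\mathcal U_h$ and $\mathcal V_h$ each have at most $2^{h+1}-2$ changes. Joining the two final lists adds at most one.

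Let $\Omega(s)$ be the polytope on which all the forms are nonnegative, the variable of each copy of $\mathcal U_0$ is at most $\Lambda^s$, and that of each copy of $\mathcal V_0$ is at most 1. Its greatest point is found by making each variable in turn as large as possible. The maxima $Y_U,Y_V$ of the two final outputs therefore satisfy

$$\Lambda^{U_k(s)}\le Y_U\le2^k\Lambda^{U_k(s)},\qquad \Lambda^{V_k(s)}\le Y_V\le2^k\Lambda^{V_k(s)}.$$

Choose $\Lambda$ with $\Lambda^{q^{-k}}>2^kn/\kappa$. At the points $s_i$, the ratio $Y_U/Y_V$ is then alternately less than $\kappa/n$ and greater than $n/\kappa$.

*The Chebyshev problem.* For $\epsilon>0$ assign an error to each form $f$ in the list. It is $\epsilon^2f+1$ for the second entry of each copy of $\mathcal U_0$, and $f$ for the second entry of each copy of $\mathcal V_0$. For every other entry it is $\epsilon f-1$. Write the vector of errors as $\mathbf F\mathbf x-\mathbf b$.

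At the level $z=1+\epsilon^2\Lambda^s$ the three kinds of constraint are

$$-2\epsilon^{-2}-\Lambda^s\le f\le\Lambda^s,\qquad |f|\le1+\epsilon^2\Lambda^s,\qquad -\epsilon\Lambda^s\le f\le2\epsilon^{-1}+\epsilon\Lambda^s .$$

For small $\epsilon$ these polytopes contain $\Omega(s)$. They are uniformly bounded, by induction through the lists, and their limit points as $\epsilon\to0$ lie in $\Omega(s)$.

Let $r_U,r_V$ be the residuals $z+\epsilon y-1$ belonging to the two final outputs. Their maxima on the level set are $\epsilon(Y_U+o(1))$ and $\epsilon(Y_V+o(1))$. Fix $\epsilon$ so small that the levels $z_i=1+\epsilon^2\Lambda^{s_i}$ lie in $(1,2)$, and

$$\frac{\max r_U}{\max r_V}\ \text{ at the levels } z_i \text{ is alternately }<\frac\kappa n\text{ and }>\frac n\kappa. \tag{5.2}$$

*The Haar condition.* The matrix $\mathbf F$ has rank $p$, and vectors in its range have at most $p-1$ sign changes. By a theorem of Gantmacher and Krein [9, Chapter V], its nonzero minors of order $p$ all have the same sign. Put

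$$\varphi_l(t)=\sum_{j=1}^N\delta^{(t-j)^2}F_{jl},\qquad 0<\delta<1 .$$

All minors of the Gaussian kernel at increasing arguments are positive [10]. The Cauchy–Binet formula shows that $\det[\varphi_l(t_i)]\ne0$ whenever $t_1<\dots<t_p$, so this is a Haar system.

As $\delta\to0$, $\varphi_l(j)\to F_{jl}$. The limiting level sets $z\le z_i$ are bounded, and have strictly feasible points with $\mathbf x=\mathbf 0$. The maxima of the residuals on them are therefore continuous at $\delta=0$, and (5.2) holds for (5.1) when $\delta$ is small.

*Conclusion.* A path as in the theorem first meets the $q^k+1$ levels $z_i$ in decreasing order. By (5.2) and Lemma 2.2, $r_U-r_V$ has alternating signs at these points. An affine function changes sign at most $K$ times along a polygon with $K$ segments. Hence $K\ge q^k$. ∎

REMARK 5.1. Theorem 5.1 applies to methods whose steps remain in the neighbourhood. It does not exclude an early finish by a jump out of it, such as the vertex guess of [12]. No matching upper bound is proved for general Haar systems, and whether $n^{O(\log p)}$ steps always suffice is left open. Theorem 4.1 does not cover splines or polynomials in several variables.
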